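# Quantum speedups for directed Laplacian solving, hitting times and policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the Laplacian of a weighted directed graph with $n$ vertices and $m$ edges, plus a given nonnegative diagonal that makes it invertible. For $b\ge0$ and $\varepsilon\ge n/m$, we compute every entry of $A^{-1}b$ and $A^{-T}b$ to relative error $\varepsilon$, plus an inverse-polynomial additive error, in quantum time $\widetilde O(\sqrt{mn/\varepsilon})$. The dependence on the range of the weights and on the size of $A^{-1}$ is polylogarithmic. We assume quantum random-access memory, and either sorted in- and out-adjacency arrays or an adjacency matrix ($m=n^2$). The bound is optimal up to polylogarithmic factors, whereas classical algorithms need $\Omega(m)$ queries. Applications include hitting times, value functions and stationary distributions of nonreversible Markov chains.

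## 1 Introduction

Many basic questions about a Markov chain are linear systems of one kind. Consider a continuous-time walk on $V$ that jumps from $x$ to $y$ at rate $w_{xy}\ge0$ and is killed at $x$ at rate $a_x\ge0$. Define the matrix $A$ by
$$(Ah)(x)=a_xh(x)+\sum_y w_{xy}\bigl(h(x)-h(y)\bigr).$$
The entry $G(x,y)$ of $G=A^{-1}$ is the expected time that the walk from $x$ spends at $y$. Hitting times, absorption probabilities and the value function of a policy solve *backward* systems $Ah=b$. PageRank vectors and stationary distributions solve *forward* systems $A^T\pi=b$. Classically, both can be solved in time near-linear in the number of edges $m$, with polylogarithmic dependence on the lifetime of the walk [CKP+16, CKK+18].

For undirected graphs, quantum algorithms can go below $m$. Apers and de Wolf construct an $\varepsilon$-spectral sparsifier in time $\widetilde O(\sqrt{mn}/\varepsilon)$ and solve the Laplacian system on the sparsifier [AdW19, ALdW]. This uses the stability of undirected systems under small relative perturbations.

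Directed systems lack that stability. On a path with unit rates in both directions, multiplying the rightward rates by $1+\delta$ multiplies the ratio of the stationary probabilities of the endpoints by $(1+\delta)^{n-1}$. Knowing every rate to within one percent therefore says little about the solution. We show that a quantum speedup is possible nonetheless, and determine its size up to polylogarithmic factors.

## 2 Quantum speedup for directed Laplacian solving

In the *adjacency array model* we can query the in- and out-degree of a vertex, and its $i$-th in- or out-neighbor together with the rate of that edge. We assume that both arrays are sorted. As in [AdW19], a listed edge may have weight zero, so the *adjacency matrix model* is the case $m=n^2$. The vectors $a$ and $b$ are given explicitly.

Time counts gates, queries and random-access operations on quantum memory, as in [Amb07]. This memory is stronger than the quantum-read, classical-write memory of [AdW19]. The query bounds do not need it.

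We call $A$ *$\kappa$-bounded* if all nonzero $w_{xy}$ and $a_x$ lie in $[1/\kappa,\kappa]$, and $A^{-1}$ exists and has entries at most $\kappa$. The algorithm is given $\kappa\ge2$. The notation $\widetilde O$ hides powers of $\log(n\kappa/\varepsilon)$, and input numbers have $\widetilde O(1)$ bits.

**Theorem 1.** *Let $A$ be $\kappa$-bounded, $b\in[0,\kappa]^V$ and $n/m\le\varepsilon\le1$. Let $u$ be either $A^{-1}b$ or $A^{-T}b$. A quantum algorithm outputs with high probability a vector $\hat u$ such that*
$$|\hat u_x-u_x|\le\varepsilon u_x+1/\kappa\qquad\text{for all }x\in V.$$
*If every entry of $b$ is at least $1/\kappa$, the additive term can be omitted. The time is $\widetilde O(\sqrt{mn/\varepsilon})$ in the adjacency array model and $\widetilde O(n^{3/2}/\sqrt\varepsilon)$ in the adjacency matrix model.*

Increasing $\kappa$ makes the additive term any inverse polynomial. For $\varepsilon<n/m$ the classical bound $\widetilde O(m)$ is better. Our guarantee is entrywise and concerns nonnegative $b$, so it is incomparable with the energy-norm guarantee of [AdW19].

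The algorithm never builds a sparse approximation of the chain. It uses an undirected sparsifier only to choose coordinates for the exact linear system. There are four ingredients.

- We estimate many entries of the solution of a linear system at a cost given by the norms of primal and dual solutions, with no condition number (Section 4).
- A hierarchy of cuts turns these norms into total variations of potentials (Section 5).
- These variations are bounded by the number of *distinct* vertices that a walk visits. Solving on nested random vertex sets keeps the total at $O(n)$, however slowly the chain moves (Section 6).
- Backward systems also require knowing where the walks concentrate. We recover this from the fluctuations of forward solutions under randomly rounded sources (Section 7.3).

The running time is optimal, already for two natural special cases.

**Theorem 2.** *Let $16n\le m\le n^2$ and $n/m\le\varepsilon\le1/10$. Consider Markov chains with at most $n$ states and $m$ listed edges. Estimating all hitting times to a given state, or all stationary probabilities, to relative error $\varepsilon$ requires $\Omega(\sqrt{mn/\varepsilon})$ quantum queries and $\Omega(m)$ classical queries. This holds for instances of Corollary 3 with $\kappa=\mathrm{poly}(n)$.*

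**Corollary 3.** *Let $P$ be a stochastic matrix with $m$ listed entries, whose nonzero entries are at least $1/\kappa$, and let $n/m\le\varepsilon\le1$. Each of the following vectors can be computed with high probability, to entrywise relative error $\varepsilon$, in quantum time $\widetilde O(\sqrt{mn/\varepsilon})$. In (b) and (c) we also allow additive error $1/\kappa$.*

*(a) The expected hitting times of a set $X$ from all states, if these are at most $\kappa$.*

*(b) Under the same condition, the probabilities from all states of first entering $X$ in a given subset $X'$.*

*(c) The value function $(I-\gamma P)^{-1}r$ and the PageRank vector $(1-\gamma)(I-\gamma P^T)^{-1}r$, for $r\in[0,1]^V$ and $1/\kappa\le\gamma\le1-1/\kappa$.*

*(d) The stationary distribution, if $P$ is irreducible and all hitting times are at most $\kappa$.*

Earlier quantum algorithms for hitting times [CS17] and discounted values [WSK+21] use other access models and depend polynomially on the time scale of the chain. The algorithms of [CPM25] for nonreversible chains prepare a quantum sample of the stationary distribution.

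Several of our techniques have precedents. Section 4 combines the transducers of Belovs, Jeffery and Yolcu [BJY24] with multivariate phase estimation [Jor05, CHJ22]. Related work estimates one effective resistance with transducers [ARZ26], encodes linear systems by Cayley transforms [Low26], and prepares solution states at a cost independent of the condition number [DLS26]. The auxiliary variables and row rescaling of Section 5 also appear in the solver of Bravo-Prieto, Harrow and Kothari [BHK26]. Random terminal sets are used classically in [DGGP19], and gradual removal of a diagonal term in [CKP+16].

We leave open whether unsorted arrays suffice, and whether the dependence on $\kappa$ can be removed.

## 3 Conventions and tools

We write $\tau_X$ for the hitting time of $X$. An event is *likely* if its failure probability can be made any inverse polylogarithm by enlarging the factors hidden in $\widetilde O$. By Markov's inequality, a nonnegative variable with expectation $\widetilde O(t)$ is likely $\widetilde O(t)$. All our auxiliary instances have $O(n)$ vertices and $O(m+n)$ edges before edge splitting, and are $\mathrm{poly}(n\kappa)$-bounded.

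We use the following results. The randomized ones hold with high probability.

**(T1)** A $\frac12$-spectral sparsifier of an undirected graph, with $\widetilde O(n)$ edges, can be found in quantum time $\widetilde O(\sqrt{mn})$ [AdW19]. Repeated Grover search lists at most $t$ marked edges in time $\widetilde O(\sqrt{mt})$.

**(T2)** For an explicit undirected graph, near-linear classical time suffices to approximate the effective resistances of all edges within a factor 2 [SS11]. It also suffices to build a distance oracle with stretch $O(\log n)$ and query time $\widetilde O(1)$ [TZ05].

**(T3)** Let $\mathrm{cap}(S)$ denote the cut values of an explicit connected graph. In near-linear classical time one can find $D=\widetilde O(1)$ successively finer nontrivial partitions of its vertices, ending in singletons, with the following property [RST14, Pen16, LRW25]. If a vector $d$ has sum zero and $|d(S)|\le\mathrm{cap}(S)$ for every part $S$, then $|d(X)|\le\widetilde O(1)\,\mathrm{cap}(X)$ for every vertex set $X$.

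**(T4)** Call a matrix *accessible* if, after division by an absolute constant, it is a block of a unitary that we can implement to inverse-polynomial precision in time $\widetilde O(1)$. Sums, products and block matrices formed from constantly many accessible matrices are accessible. So is an explicit vector of norm $O(1)$, after preprocessing its nonzero entries. If $H$ is Hermitian and accessible, then the unitary $(I+iH)(I-iH)^{-1}$ can be implemented in time $\widetilde O(1)$. This follows from polynomial eigenvalue transformation and oblivious amplitude amplification [GSLW19], since $(1+it)/(1-it)$ is analytic in a strip around the real axis.

## 4 Reading out many entries of a solution

**Theorem 4.** *Let $M$ be a real accessible matrix and $\mathbf b$ a preprocessed explicit vector. We are given distinct coordinates $c_1,\dots,c_k$, tolerances $\varepsilon_i>0$, and numbers $Y,Q$. Suppose there are vectors $\mathbf y,\mathbf v_1,\dots,\mathbf v_k$ with*
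$$M\mathbf y=\mathbf b,\qquad M^T\mathbf v_i=e_{c_i},\qquad \|\mathbf y\|\le Y,\qquad \sum_i\frac{\|\mathbf v_i\|^2}{\varepsilon_i^2}\le Q^2 .$$
*Then with high probability we can estimate every $\mathbf y_{c_i}$ to within $\varepsilon_i$ in time $\widetilde O(YQ+k)$, where $\widetilde O$ also hides logarithms of these parameters.*

*Proof.* After rescaling by a constant, $\|M\|\le1$. Then $\|\mathbf b\|\le Y$ and $\|\mathbf v_i\|\ge1$, so $\sum_i\varepsilon_i^{-2}\le Q^2$.

We may assume that we have estimates $\hat y_i$ with error at most $2\varepsilon_i$. Indeed, we can start from zero estimates and proportionally larger tolerances, and halve the tolerances $O(\log(2+YQ))$ times. Put $\theta_i=(\mathbf y_{c_i}-\hat y_i)/\varepsilon_i\in[-2,2]$.

Let $s$ be uniform on $\{-B,\dots,B\}^k$, for a large constant $B$. The state proportional to $\sum_se^{i\langle s,\theta\rangle}|s\rangle$ is a product of phase estimation states. Measuring it in the Fourier basis gives each $\theta_i$ to within $1/2$ with probability at least $0.9$. It suffices to prepare this state to a small constant error, since we can repeat and take coordinatewise medians.

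*A small phase.* For fixed $s$ let
$$\mathbf r=\sum_i\frac{s_i}{\varepsilon_i}e_{c_i},\quad \mathbf v=\sum_i\frac{s_i}{\varepsilon_i}\mathbf v_i,\quad \zeta=\sum_i\frac{s_i\hat y_i}{\varepsilon_i},\quad \vartheta=\langle s,\theta\rangle .$$
Then $M^T\mathbf v=\mathbf r$ and $\mathbf b^T\mathbf v=\mathbf r^T\mathbf y=\zeta+\vartheta$. We have $\|\mathbf r\|\le BQ$ and $|\zeta|\le B(YQ+2k)$. Since the $s_i$ are independent with mean zero, $\mathbb E\|\mathbf v\|^2\le B^2Q^2$ and $\mathbb E\vartheta^2\le4B^2k$.

Let the integer $N$ be a large constant multiple of $YQ+k$. Put $\alpha=\sqrt{Q/(4NY)}$ and $\beta=\sqrt{Y/(4NQ)}$, and define
$$H_s=\begin{pmatrix}-2\alpha\beta\zeta&\beta\mathbf r^T&\alpha\mathbf b^T\\ \beta\mathbf r&0&-M^T\\ \alpha\mathbf b&-M&0\end{pmatrix}.$$
By the bounds above, $H_s$ is accessible controlled on $s$. To encode $\beta\mathbf r$, prepare the state proportional to $\sum_i\varepsilon_i^{-1}|c_i\rangle$, read $s_i$ by random access, rotate an ancilla, and uncompute the read. The number $\zeta$ is computed once at the start and uncomputed at the end.

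Call the first basis vector $|\star\rangle$. Direct multiplication gives
$$H_s(1,\alpha\mathbf y,\beta\mathbf v)=\lambda|\star\rangle,\qquad\lambda=\vartheta/(2N).$$
Hence $U=(I+iH_s)(I-iH_s)^{-1}$ satisfies
$$U(|\star\rangle+\chi)=e^{i\varphi}|\star\rangle+\chi,\qquad \varphi=2\arctan\lambda,\qquad \chi=\frac{(0,\alpha\mathbf y,\beta\mathbf v)}{1-i\lambda}.$$
Here $\mathbb E\|\chi\|^2\le(1+B^2)YQ/(4N)\le1$. From $|\lambda-\arctan\lambda|\le\lambda^2/4$ we get
$$\mathbb E|e^{iN\varphi}-e^{i\vartheta}|^2\le2\,\mathbb E|N\varphi-\vartheta|\le B^2k/N .$$
So it suffices to implement the phase $e^{iN\varphi}$.

*Accumulating the phase.* We follow [BJY24]. Add a counter modulo $N$. Let $U'$ apply $U$ and then increment the counter on the $\star$ component. Put
$$\xi=\sum_{j=0}^{N-1}e^{ij\varphi}|j\rangle(|\star\rangle+\chi)-|0,\star\rangle .$$
Then $\xi\perp|0,\star\rangle$, $\mathbb E\|\xi\|^2\le2N$, and
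$$U'(|0,\star\rangle+\xi)=e^{iN\varphi}|0,\star\rangle+\xi .$$

Start in the uniform superposition of $N'$ new basis states. In step $t=1,\dots,N'$, swap the $t$-th of them with $|0,\star\rangle$, apply $U'$, and swap back. If $\xi/\sqrt{N'}$ were added to the starting vector, these steps would multiply the superposition by exactly $e^{iN\varphi}$ and return the added vector unchanged. By unitarity, omitting it causes error at most $2\|\xi\|/\sqrt{N'}$. The mean squared error over $s$ is at most $8N/N'$, so $N'=O(N)$ steps suffice. ∎

## 5 Encoding a network by its cuts

A *network* is a directed graph with rates $w$ and a set $C$ of *ground* vertices, which can be reached from every vertex along edges of positive rate. A function $\mu$ on the vertices is *balanced* if the flow $\mu_xw_{xy}$ is conserved at every vertex outside $C$.

Fix an explicit positive vector $p$ whose entries lie in a polynomial range. For $e=(x,y)$ put $f_e=f_{xy}=p_xw_{xy}$, and define
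$$\Delta h(x)=\sum_yf_{xy}\bigl(h(x)-h(y)\bigr),\qquad \mathrm{TV}(h)=\sum_{x,y}f_{xy}|h(x)-h(y)| .$$

Let $F$ be the undirected graph with weights $f$ and with $C$ contracted to one vertex. We compute a $\frac12$-spectral sparsifier $\tilde F$ of $F$, with weights $\tilde f$. To do so, apply (T1) to the bipartite graph that has a tail copy and a head copy of each vertex, and then identify vertices. Identification preserves spectral approximation.

**Proposition 5.** *Suppose we are given $\delta\in(0,1]$ and lengths $\rho_e\ge0$ on the edges of $\tilde F$ with $\sum_e\tilde f_e\rho_e=\widetilde O(n)$. Let $\mathcal H$ be a fixed finite family of functions, unknown to the algorithm, that vanish on $C$ and change by at most $\rho_e$ across each edge $e$ of $\tilde F$.*

*In time $\widetilde O(\sqrt{mn/\delta}+n/\delta)$ we likely obtain numbers $N_x\ge1/\delta$ and an accessible matrix $M$ with the following properties. Its columns include one for each vertex, and its rows include one for each ground vertex.*

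*(i) Whenever $(p_xz_x)_x$ is balanced, there is a vector $\mathbf y(z)$ with entry $\sqrt{N_x}z_x$ at each vertex $x$, such that*
$$M\mathbf y(z)=\sum_{x\in C}\sqrt{N_x}z_xe_x,\qquad \|\mathbf y(z)\|^2=\sum_xm_xz_x^2 .$$
*The weights $m_x\ge0$ do not depend on $z$, and sum to $\widetilde O(m+n/\delta)$.*

*(ii) For $h\in\mathcal H$ there is a vector $\mathbf v(h)$ with entry $-\Delta h(x)/\sqrt{N_x}$ at each $x\in C$, such that*
$$M^T\mathbf v(h)=\sum_{x\notin C}\frac{\Delta h(x)}{\sqrt{N_x}}e_x,\qquad \sum_{h\in\mathcal H}\|\mathbf v(h)\|^2\le\widetilde O(\delta)\sum_{h\in\mathcal H}\Bigl(\mathrm{TV}(h)+\sum_{x\in C}\Delta h(x)^2\Bigr).$$

*Proof.* *Step 1: representatives.* Apply (T3) to $\tilde F$. View the parts as nodes of a tree whose root is the whole vertex set, and write $S^+$ for the parent of $S$. From each node $S$, descend to a leaf $r_S$, choosing each child with probability proportional to its cut value. This is a standard way to remove Steiner nodes from a tree; compare [GR16]. We claim that for every vertex set $X$,
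$$\mathbb E\sum_S\mathrm{cap}(S)\,|1_X(r_S)-1_X(r_{S^+})|\le\widetilde O(1)\,\mathrm{cap}(X).\tag{1}$$
Here and below, $S$ ranges over the non-root nodes.

Give the tree edge above $S$ capacity $\mathrm{cap}(S)$. Send $\mathrm{cap}(S)$ units along the tree walk from $r_S$ through $S$ and $S^+$ to $r_{S^+}$. For a node $Z$, let $c_Z\ge\mathrm{cap}(Z)$ be the total cut value of its children. The descent from $Z$ carries at most $2c_Z$ units. By telescoping, it passes through a proper descendant $S'$ with probability at most $\mathrm{cap}(S')/c_Z$. So the expected load of each tree edge is at most $2D+1$ times its capacity.

By (T3), a feasible tree flow from the leaves in $X$ to the other leaves has value $\widetilde O(\mathrm{cap}(X))$. Hence tree edges of this total capacity separate the two sets of leaves. Every walk counted in (1) crosses one of these edges, which proves (1).

Put $a_S(h)=h(r_S)-h(r_{S^+})$ and $\sigma_{S,e}=1_S(x)-1_S(y)$ for $e=(x,y)$. Telescoping gives
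$$h(x)-h(y)=\sum_S\sigma_{S,e}\,a_S(h).\tag{2}$$
Integrating (1) over the level sets of $h$ gives
$$\mathbb E\sum_S\mathrm{cap}(S)|a_S(h)|\le\widetilde O(1)\,\mathrm{TV}(h).\tag{3}$$

*Step 2: splitting edges.* Using (T2), overestimate the $\rho$-distance in $\tilde F$ from $r_S$ to $r_{S^+}$ within a factor $O(\log n)$. Add $1/\mathrm{cap}(S)$ and call the result $\ell_S$. Then $|a_S(h)|\le\ell_S$ for all $h\in\mathcal H$. Every finite metric is within a factor $O(\log n)$ of a nonnegative combination of cut metrics [Bou85]. So (1) shows that likely $\sum_S\mathrm{cap}(S)\ell_S=\widetilde O(n)$.

For an edge of the network let $\lambda_e=f_e\sum_S|\sigma_{S,e}|\ell_S$. Each $\lambda_e$ is computable in time $\widetilde O(1)$, and $\sum_e\lambda_e\le2\sum_S\mathrm{cap}(S)\ell_S$. Use (T1) to list the $\widetilde O(n/\delta)$ edges with $\lambda_e>\delta$. Replace each by $\lceil\lambda_e/\delta\rceil$ explicitly stored parallel copies that share its weight equally. Also add $\lceil1/\delta\rceil$ loops of weight zero at each vertex.

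The new edge set $E'$ has size $\widetilde O(m+n/\delta)$. Now $f_e\ell_S\le\delta$ whenever $e$ crosses $S$, and therefore
$$\sum_{e\in E'}\sigma_{S,e}^2f_e^2\le W_S:=2\delta\,\mathrm{cap}(S)/\ell_S .\tag{4}$$

*Step 3: the matrix.* Let $\Omega=[D]\times\{\text{tail},\text{head}\}\times E'$. For $\omega\in\Omega$, let $x(\omega)$ be the tail of its edge. Let $S(\omega)$ be the part, at the indicated level, that contains the indicated end of the edge. Let $N_x$ and $N_S$ count the $\omega$ with $x(\omega)=x$ and $S(\omega)=S$ respectively. Define isometries
$$Te_x=N_x^{-1/2}\sum_{x(\omega)=x}e_\omega,\qquad Ke_S=N_S^{-1/2}\sum_{S(\omega)=S}e_\omega .$$
Both are accessible from stored prefix sums of degrees. We name an edge by its position in an out-array, and binary search converts positions in in-arrays to these names reversibly. This is where we use that the arrays are sorted.

Let $\Gamma$ be diagonal with entries $\gamma_\omega=\sigma_{S,e}f_e\sqrt{N_S/W_S}$, where $S=S(\omega)$ and $e$ is the edge of $\omega$. By (4),
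$$\sum_{S(\omega)=S}\gamma_\omega^2\le N_S .\tag{5}$$
Put $\Theta=(I+\Gamma^2)^{-1/2}$, let $\Pi_C$ be restriction to $C$, and define
$$M=\begin{pmatrix}\Pi_C&0\\ \Theta\Gamma T&-\Theta\\ 0&K^T\end{pmatrix}.$$
This matrix is accessible, because $\Theta$ and $\Theta\Gamma$ are diagonal with computable entries in $[-1,1]$.

For (i), let $\mathbf u_x=\sqrt{N_x}z_x$ and $\mathbf y(z)=(\mathbf u,\Gamma T\mathbf u)$. The $S$-entry of $K^T\Gamma T\mathbf u$ is $W_S^{-1/2}$ times the net amount of the flow $f_{xy}z_x$ leaving $S$. This is zero, since the flow is conserved outside $C$ and hence also at the contracted vertex $C$. The norm formula holds with $m_x=N_x+\sum_{x(\omega)=x}\gamma_\omega^2$, and (5) gives $\sum_xm_x\le2|\Omega|$.

For (ii), let $\xi_S=a_S(h)\sqrt{W_S}$, and let $\mu_x=-\Delta h(x)/\sqrt{N_x}$ for $x\in C$. Set $\mathbf v(h)=(\mu,\Theta^{-1}K\xi,\xi)$. Then
$$M^T\mathbf v(h)=(\Pi_C^T\mu+T^T\Gamma K\xi,\ 0),$$
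and (2) gives $(T^T\Gamma K\xi)_x=\Delta h(x)/\sqrt{N_x}$. By (5), $\|\Theta^{-1}K\xi\|^2\le2\|\xi\|^2$. Since $|a_S(h)|\le\ell_S$, we have $\|\xi\|^2\le2\delta\sum_S\mathrm{cap}(S)|a_S(h)|$. Now use (3) and $N_x\ge1/\delta$. ∎

## 6 Potentials and distinct visits

Consider a network with a positive balanced function $\pi$. The flow $f^*_{xy}=\pi_xw_{xy}$ is a circulation once $C$ is contracted. Let $R$ be the effective resistance in the corresponding undirected graph. Let $G$ be the Green function of the walk stopped at $C$, extended by zero on $C$, and put $g_c(x)=G(x,c)/\pi_c$.

The *reversed* walk jumps from $y\notin C$ to $x$ at rate $f^*_{xy}/\pi_y$. Its Green function is $G^*(c,x)=\pi_xg_c(x)$. Since $G^*(x,x)=G(x,x)$,
$$\pi_xg_c(x)/G(x,x)=\Pr\nolimits^*_c[\tau_x<\tau_C].\tag{6}$$

**Lemma 6.** *Let $h=Gb$ with $b\ge0$. Define the load of $x\notin C$ as $q_x=\pi_xh(x)/G(x,x)$.*

*(a) $\sum_{x,y}f^*_{xy}|h(x)-h(y)|\le2\sum_xq_x$.*

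*(b) $|g_c(x)-g_c(y)|\le2R(x,y)$ for all $x,y$ and all $c\notin C$.*

*(c) If $x,y\notin C$ and $h(y)\le h(x)\le Lh(y)$, then $h(x)-h(y)\le4L\min(q_x,q_y)R(x,y)$.*

*Proof.* For $x\notin C$, the strong Markov property gives $h(y)\ge\Pr_y[\tau_x<\tau_C]\,h(x)$. Equivalently,
$$h(x)-h(y)\le h(x)\,\frac{G(x,x)-G(y,x)}{G(x,x)}.\tag{7}$$

(a) The right side of (7) is nonnegative, and $\sum_yw_{xy}(G(x,x)-G(y,x))=1$. Hence $\sum_yf^*_{xy}(h(x)-h(y))_+\le q_x$. For $x\in C$ this sum is zero. Along a circulation the total decrease of $h$ equals its total increase, which proves (a).

(b) Write $g=g_c$, and suppose $d=g(x)-g(y)>0$. Let $\phi(t)=\min(d,(t-g(y))_+)$, with antiderivative $\Phi$. Since $\phi$ is nondecreasing and 1-Lipschitz,
$$\phi(s)(s-t)\ge\Phi(s)-\Phi(t)+\tfrac12(\phi(s)-\phi(t))^2 .$$
Take $s,t$ to be the values of $g$ at the tail and head of an edge, and sum with weights $f^*$. The $\Phi$ terms cancel. The left side sums to $\phi(g(c))\le d$, because $\phi\circ g$ vanishes on $C$ and $\sum_{v}f^*_{uv}(g(u)-g(v))=1_{u=c}$ for $u\notin C$. So $\phi\circ g$ has energy at most $2d$. Its values at $x$ and $y$ differ by $d$, so $d^2\le2dR(x,y)$.

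(c) Put $\varrho_x=g_x(x)$, so that $q_x=h(x)/\varrho_x$, and write $R=R(x,y)$. By (7) and (b),
$$h(x)-h(y)\le h(x)\min(1,2R/\varrho_x)\le\frac{4Rh(x)}{\varrho_x+2R}.$$
By (b) and (6), $\varrho_y\le g_y(x)+2R\le\varrho_x+2R$. The denominator is thus at least $\max(\varrho_x,\varrho_y)$. ∎

Suppose $p$ is within a factor 2 of $\pi$. Then (T2), applied to $\tilde F$, gives constant-factor overestimates $\hat R_e$ of $R$ on the edges of $\tilde F$. By Foster's theorem and Rayleigh monotonicity,
$$\sum_{e\subseteq X}\tilde f_e\hat R_e=O(|X|)\quad\text{for every vertex set }X.\tag{8}$$

To keep loads small we use random sets $V=B_0\supseteq B_1\supseteq\cdots$, where each vertex of $B_j$ survives into $B_{j+1}$ independently with probability $1/2$. Put $O_j=B_j\setminus B_{j+1}$ and $J=\lceil3\log_2n\rceil$. With high probability $B_J=\emptyset$.

**Lemma 7.** *Fix a Markov chain on $V$, possibly killed, that does not depend on these sets. Start one walk from each vertex of $O_j$ and stop it on entering $B_{j+1}$. The sum over these walks of the number of distinct vertices visited has expectation at most $2n$.*

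*Proof.* Let $t=2^{-j-1}$. A vertex lies in $O_j$ with probability $t$. Given this, each new vertex on its walk lies in $B_{j+1}$ independently with probability $t$. The expected sum is at most $nt(1+1/t)$. ∎

## 7 Proof of Theorem 1

### 7.1 It suffices to refine

A *refiner* receives a $\kappa$-bounded system with $b\in[1/\kappa,\kappa]^V$, and a vector that is entrywise within a factor 2 of the solution. With high probability it achieves relative error $\varepsilon$ in time $\widetilde O(\sqrt{mn/\varepsilon}+n/\varepsilon)$. Success probability $2/3$ is enough, since we can abort long runs, repeat, and take entrywise medians.

**Lemma 8.** *A refiner for forward systems implies Theorem 1 for forward systems, and likewise for backward systems.*

*Proof.* Adding $1/(2n\kappa^2)$ to each entry of $b$ changes the solution by at most $1/(2\kappa)$. After enlarging $\kappa$, it thus suffices to treat $b\in[1/\kappa,\kappa]^V$. We write the argument for $A$; it is identical for $A^T$. Let
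$$u_\alpha=(\alpha I+A)^{-1}b=\int_0^\infty e^{-\alpha t}e^{-tA}b\,dt .$$
The entries of $e^{-tA}b$ lie in $[0,n\kappa]$, and $u_\alpha(x)\ge b_x/(\alpha+n\kappa)$.

At $\alpha=20n^2\kappa^3$, the identity $\alpha u_\alpha=b-Au_\alpha$ shows that $u_\alpha$ is within 10% of $b/\alpha$. At $\alpha=1/(10n^3\kappa^5)$, the identity $u_0-u_\alpha=\alpha A^{-1}u_\alpha$ shows that $u_\alpha$ is within 10% of $u_0$.

For $\alpha$ between these values, let $\alpha'=(1-1/(25\Lambda))\alpha$, where $\Lambda$ is a large constant multiple of $\log(n\kappa)$. Splitting the integral at $t=\Lambda/\alpha$ gives, entrywise,
$$u_\alpha\le u_{\alpha'}\le e^{1/25}u_\alpha+n\kappa e^{-\Lambda/2}/\alpha'\le1.1\,u_\alpha .$$
So $O(\log^2(n\kappa))$ calls to the refiner with accuracy $1/10$ take us from the first value of $\alpha$ to the second. One more call, at $\alpha=0$, achieves accuracy $\varepsilon$. ∎

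Both refiners use $\delta=\varepsilon/(20J)$ and rounds $j=J-1,\dots,0$. Round $j$ extends the estimates from $B_{j+1}$ to $O_j$ and introduces a further error factor of $1\pm4\delta$. The accumulated factor therefore stays within $1\pm\varepsilon/2$.

### 7.2 Forward systems

Let $\pi=A^{-T}b$, and let $p$ be the given approximation. Add a vertex $o$, with edges $x\to o$ of rate $a_x$ and $o\to x$ of rate $b_x$. Set $\pi_o=p_o=1$. In round $j$ the ground is $C=B_{j+1}\cup\{o\}$, and $\pi$ is balanced.

Let $\pi'$ be the balanced function that agrees with our estimates on $C$. Outside $C$, the ratio $\pi'/\pi$ is harmonic for the reversed walk. By the maximum principle, $\pi'$ is everywhere as accurate as our estimates on $C$. In particular $z=\pi'/p$ has entries in $[1/4,4]$. It suffices to estimate $z_c$ to within $\delta$ for all $c\in O_j$.

Apply Proposition 5 with $\rho_e=2\hat R_e$ and $\mathcal H=\{g_c:c\in O_j\}$. Its hypotheses hold by Lemma 6(b) and (8). By (6), the total load of $g_c$ is the expected number of distinct vertices that the reversed walk from $c$ visits before $C$. The reversed chain does not depend on the random sets. So Lemmas 6(a) and 7 give
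$$\mathbb E\sum_{c\in O_j}\mathrm{TV}(g_c)=O(n).$$
Since $f^*$ is a circulation, $\sum_{x\in C}\sum_yf^*_{xy}g_c(y)=1$, and hence $\sum_{x\in C}\Delta g_c(x)^2\le4$. Thus likely $\sum_c\|\mathbf v(g_c)\|^2=\widetilde O(\delta n)$.

Now apply Theorem 4 to $M$ and $\mathbf y(z)$. The right-hand side is known, because we know $z$ on $C$. At coordinate $c$ use tolerance $\delta\sqrt{N_c}$. Outside $C$ we have $\Delta g_c=(p_c/\pi_c)1_c$, so the dual vector is $\sqrt{N_c}(\pi_c/p_c)\mathbf v(g_c)$. We may therefore take
$$Y^2=\widetilde O(m+n/\delta),\qquad Q^2=\widetilde O(n/\delta).$$
The round costs $\widetilde O(\sqrt{mn/\delta}+n/\delta)$. With Lemma 8, this proves Theorem 1 for forward systems.

### 7.3 The diagonal of the Green function

In Section 7.2 every load was at most 1. For backward systems the loads can be large, and we must know them approximately in order to choose the lengths $\rho_e$. This requires the diagonal of $G$.

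**Lemma 9.** *Let $A$ be $\kappa$-bounded and $G=A^{-1}$. In time $\widetilde O(\sqrt{mn})$ we can compute numbers $\hat G_x$ that, with high probability, satisfy $\hat G_x\le G(x,x)\le\widetilde O(1)\,\hat G_x$ for all $x$.*

*Proof.* Start one walker at every vertex and let $\pi=G^T\mathbf 1$. The expected number of walkers that visit $x$ is $n_x=\pi_x/G(x,x)\in[1,n]$. Use the forward solver to find $\tilde\pi$ with $\pi\le\tilde\pi\le2\pi$. Put
$$\theta=\frac1{e(\lceil\log_2n\rceil+1)},\qquad \gamma=2^{-11}\theta^5,\qquad \eta=\frac{\gamma}{8n\kappa}.$$

*A trial.* A trial has parameters $k$ and $t$, which are powers of two with $1\le k<2n$ and $\gamma/(32n)\le t\le1$. Independently for each vertex, color it red with probability $1/(16k)$, blue with the same probability, and otherwise leave it uncolored.

Say that a walker *switches* at a blue vertex $c$ if it starts or arrives there and the last colored vertex it saw before, if any, was red. Let $\nu_c$ be the expected number of switches at $c$, given the coloring. Let $G^{\rm red}$ be the Green function of the walk stopped at red vertices. The periods from a switch to the next red vertex are disjoint, so
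$$\sum_c\nu_cG^{\rm red}(c,x)\le\pi_x .\tag{9}$$

The vector $\nu$ comes from a forward system. Take two layers, each a copy of the chain, and start the walkers in the first. At blue vertices of the first layer and red vertices of the second, replace all outgoing and killing rates by one edge of rate 1 to the twin vertex. Then $\nu_c$ is the time spent at the first copy of $c$. We can thus compute $\tilde\nu\ge0$ with $\nu/2-\eta\le\tilde\nu\le\nu$.

Round each $t\tilde\nu_c$ to an adjacent integer $I_c$, independently and without bias. Let $Z_x=\sum_cI_cG^{\rm red}(c,x)$. Another forward solve, with the red rows of $A$ replaced by identity rows, gives $\tilde Z$ with $Z/2-\eta\le\tilde Z\le Z$. (At red vertices put $\tilde Z_x=0$.) The *score* of $x$ in this trial is $\tilde Z_x-2t\tilde\pi_x$.

Run $O(\gamma^{-3}\log(n\kappa))$ trials for each pair $(k,t)$. Fix $x$ and write $g=G(x,x)$. We show that with high probability the largest score of $x$ lies between $\gamma g/8$ and $O(\log(n\kappa))\,g$. Rescaling it then gives $\hat G_x$.

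*No score is too large.* We have $G^{\rm red}(c,x)\le g$. Together with (9), this gives $\mathbb Ee^{Z_x/g}\le e^{2t\pi_x/g}$. So a score exceeds $sg$ with probability at most $e^{-s}$.

*A good scale exists.* The total time spent at $x$ by a walk from $x$ is exponential with mean $g$. It reaches $g$ with probability $1/e$. Hence, for some $k$, with probability at least $\theta$ it reaches $g$ and the number of distinct vertices visited by then lies in $(k/2,k]$. Fix this $k$.

Call $c$ *good* if, with probability at least $\theta/2$, a walk from $c$ reaches $x$ having visited at most $k$ distinct vertices. Apply the strong Markov property at the first vertex that is not good. It shows that with probability at least $\theta/2$ the event above occurs with only good vertices visited. Since $n_c\ge n_x\Pr_x[\tau_c<\infty]$, we get
$$\sum_{c\text{ good}}n_c\ge n_x\theta k/4 .$$
Call a path from $c$ *short* if it spends time $g$ at $x$ and has at most $2k$ distinct vertices. A walk from a good vertex begins with a short path with probability at least $\theta^2/2$.

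We bound $\mathbb E[\nu_cG^{\rm red}(c,x)^2]$ from below using three independent paths: the past of a walker before its first visit to $c$, and two short paths from $c$. Fix these paths and then draw the coloring. With probability at least $1/(32k)$, the vertex $c$ is blue and all other vertices of the short paths are uncolored. Given this, the last colored vertex of the past is blue with probability at most $1/2$. This follows from the symmetry of the colors, because the past does not contain $c$. Therefore
$$\mathbb E\sum_c\nu_cG^{\rm red}(c,x)^2\ge\sum_{c\text{ good}}\frac{n_c}{64k}\Bigl(\frac{\theta^2g}2\Bigr)^2\ge2\gamma\pi_xg .\tag{10}$$

*Some score is large.* Call $c$ *heavy* if $G^{\rm red}(c,x)\ge\gamma g$. Let $\sigma\pi_x$ be the contribution of the heavy vertices to (9), so that $0\le\sigma\le1$. The sum inside the expectation in (10) is at most $(\gamma+\sigma)\pi_xg$. Hence $\mathbb E\sigma\ge\gamma$, and $\sigma\ge\gamma/2$ with probability at least $\gamma/2$. In that case the heavy vertices have $\nu$-mass at least $\gamma n_x/2$, and so $\tilde\nu$-mass at least $\gamma n_x/8$.

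Take the $t$ with $\gamma/32\le tn_x<\gamma/16$. With probability $\Omega(\gamma^2)$, some heavy $c$ then has $I_c\ge1$. The score is then at least
$$\gamma g/2-\eta-4t\pi_x\ge\gamma g/8,$$
where we used $g\ge1/(n\kappa)$. So each trial with these parameters succeeds with probability $\Omega(\gamma^3)$. ∎

### 7.4 Backward systems

Let $h^*=A^{-1}b$, and let $\tilde h$ be the given approximation. In round $j$, form $A'$ by replacing the rows in $B_{j+1}$ by identity rows. Form $b'$ by replacing the corresponding entries of $b$ by our estimates. Let $G'=A'^{-1}$ and $h=G'b'$.

Exact estimates would give $h=h^*$. Since $G'\ge0$, the function $h$ is everywhere as accurate as our estimates. In particular $h/\tilde h\in[1/4,4]$. It suffices to estimate $h(c)/\tilde h(c)$ to within $\delta$ for all $c\in O_j$.

*The network.* Put $s_x=1/\tilde h(x)$ for $x\in O_j$, and $s_x=1/(n\tilde h(x))$ otherwise. Start from the rates of $A'$, and turn its killing rates into edges to a new vertex $o$. For each $x\in V$ add a vertex $x'$ with an edge $x'\to x$ of rate $s_x$. The ground $C$ consists of all the new vertices, and we set $h=\tilde h=0$ there.

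The function $\pi$ that equals $G'^Ts$ on $V$ and 1 on $C$ is balanced. The forward solver gives $p$ within a factor 2 of $\pi$, with $p=1$ on $C$.

*The loads.* The loads of $h$ are
$$q_x=\sum_cs_ch(x)\Pr\nolimits_c[\tau_x\le\tau_{B_{j+1}},\ \tau_x<\infty].$$
Consider the Doob transform of the original chain by $h^*$. It has rates $w_{xy}h^*(y)/h^*(x)$ and killing rates $b_x/h^*(x)$, and it does not depend on the random sets. It multiplies the probability of each path from $c$ to $x$ by $h^*(x)/h^*(c)$.

Consequently, the contribution of $c$ to $\sum_xq_x$ is at most $4s_c\tilde h(c)$ times the expected number of distinct vertices that the transformed walk from $c$ visits up to entering $B_{j+1}$. Lemma 7 bounds the contribution of $O_j$, and each other vertex contributes at most 4. Thus $\mathbb E\sum_xq_x=O(n)$. Applying Lemma 9 to $A'$ and using $p$ and $\tilde h$, we likely obtain numbers $\hat q_x\ge q_x$ with $\sum_x\hat q_x=\widetilde O(n)$.

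*The lengths.* Consider an edge $e=\{x,y\}$ of $\tilde F$ with $\tilde h(x)\ge\tilde h(y)$.

- If $\tilde h(x)\ge32\tilde h(y)$, put $\rho_e=4\tilde h(x)$. Then $\rho_e/32\le|h(x)-h(y)|\le\rho_e$.
- Otherwise $h(x)$ and $h(y)$ are within a factor 512. Put $\rho_e=2048\min(\hat q_x,\hat q_y)\hat R_e$. By Lemma 6(c), $|h(x)-h(y)|\le\rho_e$.

Edges of the first kind contribute $O(\mathrm{TV}(h))$ to $\sum_e\tilde f_e\rho_e$, and $\mathrm{TV}(h)=\widetilde O(n)$ by Lemma 6(a). For edges of the second kind, integrate (8) over the sets $\{x:\hat q_x>t\}$. They contribute $O(\sum_x\hat q_x)=\widetilde O(n)$. Hence Proposition 5 applies with $\mathcal H=\{h\}$. Since $|\Delta h(x')|=s_xh(x)\le4$ and $\Delta h(o)=0$, it gives $\|\mathbf v(h)\|^2=\widetilde O(\delta n)$.

*The readout.* Apply Theorem 4 to $M^T$, with $\mathbf v(h)$ as the primal solution. The right-hand side is known, because $\Delta h(x)=p_xb'_x$ on $V$. For $c\in O_j$, the entry of $\mathbf v(h)$ at $c'$ is $N_{c'}^{-1/2}h(c)/\tilde h(c)$. We use tolerance $\delta N_{c'}^{-1/2}$ there.

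Let $z^c$ equal 1 at $c'$, 0 on the rest of $C$, and $s_cG'(c,x)/p_x$ at $x\in V$. Then $pz^c$ is balanced, and by Proposition 5(i) the vector $N_{c'}^{-1/2}\mathbf y(z^c)$ is the required dual vector. The $z^c$ are nonnegative and $\sum_cz^c_x\le\pi_x/p_x\le2$. So $\sum_c\|\mathbf y(z^c)\|^2\le4\sum_xm_x$, and we may take
$$Y^2=\widetilde O(\delta n),\qquad Q^2=\widetilde O\bigl((m+n/\delta)/\delta^2\bigr).$$
The round again costs $\widetilde O(\sqrt{mn/\delta}+n/\delta)$. With Lemma 8, this completes the proof of Theorem 1. ∎

## 8 Applications and the matching lower bound

*Proof of Corollary 3.* For (a) and (b), let $A$ be $I-P$ with the rows in $X$ replaced by identity rows, and take $b=1_{V\setminus X}$ or $b=1_{X'}$. For (c), take $w=\gamma P$ and $a_x=1-\gamma$.

For (d), fix a state $v$ and let $A=I-P+e_ve_v^T$. Then $A^{-T}e_v=\pi/\pi_v$, which we normalize. Every stationary probability is at least $1/(\kappa+1)$, and the expected lifetime of the killed walk is at most $\kappa+1/\pi_v$. So $A$ is $O(\kappa)$-bounded.

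In (a) outside $X$, and in (d), all entries are at least $1/(\kappa+1)$. Running Theorem 1 with a polynomially larger $\kappa$ and a slightly smaller $\varepsilon$ absorbs the additive error. ∎

*Proof of Theorem 2.* Put $N=\lfloor n/4\rfloor$, $d=\lfloor m/(4n)\rfloor$ and $k=\min(\lfloor1/(10\varepsilon)\rfloor,\lfloor d/2\rfloor)$. Then $4\le d\le N$ and $k=\Theta(1/\varepsilon)$. Let $X\in\{0,1\}^{N\times d}$ have row weights $|X_i|\in\{k,k+1\}$. We build two chains whose listed edges do not depend on $X$, and whose transition probabilities each depend on at most one bit of $X$.

In the first chain, $u_i$ moves to $v_j$ with probability $X_{ij}/d$ and to $v'_j$ with probability $(1-X_{ij})/d$. The state $v'_j$ moves to an absorbing state $o$. The state $v_j$ moves to $o$ with probability $1/(d+1)$ and otherwise stays. The hitting time from $u_i$ to $o$ is $2+|X_i|$.

In the second chain, $o$ moves to a uniformly random $v_j$. The state $v_j$ moves to $u_i$ with probability $X_{ij}/N$ and to $u'_i$ with probability $(1-X_{ij})/N$. Both $u_i$ and $u'_i$ return to $o$. This chain is irreducible, and $\pi(u_i)/\pi(o)=|X_i|/(dN)$.

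Both chains have at most $n$ states and $m$ edges. Since $\varepsilon\le1/(10k)$, estimates with relative error $\varepsilon$ determine every row weight in either case.

Relate a matrix with $\lfloor N/2\rfloor$ rows of weight $k+1$ to a matrix with one more such row if they differ in one bit. Each matrix of the first kind is related to at least $N(d-k)/2$ matrices, and each of the second kind to at least $N(k+1)/2$. For a fixed matrix, a given bit distinguishes it from at most one related matrix. The adversary bound [Amb02] gives $\Omega(N\sqrt{dk})=\Omega(\sqrt{mn/\varepsilon})$ quantum queries.

On a matrix of the first kind, a classical algorithm must query each of these $N(d-k)/2=\Omega(m)$ bits with constant probability. ∎

## References

[AdW19] S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. arXiv:1911.07306.

[ALdW] S. Apers, T. Lee and R. de Wolf. Quantum speedups for graph sparsification, graph cut problems and Laplacian solving. Extended abstract.

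[Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences*, 64(4), 2002.

[Amb07] A. Ambainis. Quantum walk algorithm for element distinctness. *SIAM Journal on Computing*, 37(1), 2007.

[ARZ26] S. Apers, J. Roland and Y. Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013.

[BHK26] C. Bravo-Prieto, A. W. Harrow and R. Kothari. An optimal quantum linear systems algorithm. arXiv:2609.35660.

[BJY24] A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time complexity. *Quantum*, 8, 2024.

[Bou85] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52, 1985.

[CHJ22] A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

[CKK+18] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.

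[CKP+16] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*, 2016. arXiv:1608.03270.

[CPM25] B. Claudon, J.-P. Piquemal and P. Monmarché. Quantum speedup for nonreversible Markov chains. arXiv:2501.05868.

[CS17] A. N. Chowdhury and R. D. Somma. Quantum algorithms for Gibbs sampling and hitting-time estimation. arXiv:1603.02940.

[DGGP19] D. Durfee, Y. Gao, G. Goranci and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. *STOC*, 2019.

[DLS26] A. M. Dalzell, J. Li and Y. Su. Faster quantum linear system solver beyond the condition number. arXiv:2607.07691.

[GR16] G. Goranci and H. Räcke. Vertex sparsification in trees. *WAOA*, 2016.

[GSLW19] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019. arXiv:1806.01838.

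[Jor05] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 95, 2005.

[Low26] G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125.

[LRW25] J. Li, S. Rao and D. Wang. Congestion-approximators from the bottom up. *SODA*, 2025.

[Pen16] R. Peng. Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time. *SODA*, 2016.

[RST14] H. Räcke, C. Shah and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. *SODA*, 2014.

[SS11] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

[TZ05] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1), 2005.

[WSK+21] D. Wang, A. Sundaram, R. Kothari, A. Kapoor and M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021. arXiv:2112.08451.
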